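# DISCARDING PRINCIPAL COMPONENTS: ASYMPTOTICALLY SHARP THRESHOLDS FOR MINIMAXITY UNDER SMALL CURVATURE

Claude

*Autonomous unpublished manuscript*

*Key Words:* hard thresholding, matrix mean, preliminary test, rank selection, second fundamental form.

## ABSTRACT

Takemura and Kuriki (1998) noted that a minimax estimator of an $n\times p$ normal mean matrix may discard the singular values below $\sqrt{n-p-1}$, and found plain truncation hard to justify. We study how large the discarded part can be. For large $n\ge p$, truncation at a data dependent rank $q\le(1-\varepsilon)n$ agrees with an exactly minimax estimator, provided that the cone of rank $q$ matrices has small curvature at the fitted point and that the discarded singular values are at most $1-\varepsilon$ times an explicit threshold. For square matrices the threshold is $(3\sqrt3/2)\sqrt{n-q}$. We prove that no minimax estimator allows an asymptotically larger one. For true rank $q=o(n)$, the least worst-case probability with which a minimax estimator overestimates the rank is $\exp\{-(1-\log2+o(1))(n-q)(p-q)/2\}$. A second minimax estimator makes this probability exponentially small in $n$ for all ranks up to $(1-\varepsilon)n$, with no curvature condition.

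## 1. INTRODUCTION

Takemura and Kuriki (1998) interpreted principal component analysis as Stein shrinkage toward the cone of matrices of a fixed rank. In applications the rank is chosen from the data and the remaining components are dropped. They observed that the positive part of the Efron–Morris estimator justifies dropping singular values below $\sqrt{n-p-1}$. The singular values of pure noise, however, extend to about $\sqrt n+\sqrt p$. In this paper we ask how far the threshold can be raised without losing minimaxity.

Let $X=M+W$ be $n\times p$, $n\ge p$, where $W$ has independent standard normal entries. We write $\langle A,B\rangle=\operatorname{tr}A'B$ and $\|A\|^2=\langle A,A\rangle$. An estimator $\hat M$ is minimax if $\mathbb E\|\hat M-M\|^2\le np$ for every $M$. Let $l_i(A)$ be the $i$-th largest singular value of $A$, and put $l_i=l_i(X)$, $\sigma_i=l_i(M)$. From the singular value decomposition $X=\sum l_ig_ih_i'$ define, for $0\le q<p$,
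$$X_q=\sum_{i\le q}l_ig_ih_i',\qquad E_q=X-X_q,\qquad K_q=\sum_{i\le q}l_i^{-2}.$$
We abbreviate
$$a=n-q,\qquad b=p-q,\qquad m=ab.$$
Here $m$ is the codimension of the cone of rank $q$ matrices. By Lemma 3.4 of Takemura and Kuriki (1998), $2K_q$ is the sum of the squared principal curvatures of this cone at $X_q$ in the direction of $E_q$.

Our threshold is
$$t(a,b)=\inf_{u>0}\Big[(1+u)\Big\{(2+u)a+\frac bu\Big\}\Big]^{1/2}.\tag{1.1}$$
It exceeds the noise level $\sqrt a+\sqrt b$, and it increases continuously from $t(a,0)=\sqrt{2a}$ to $t(a,a)=(3\sqrt3/2)\sqrt a$.

Suppose that $n$ is large and that a rule selects a rank $q\le(1-\varepsilon)n$ at which $K_q$ is small. We show that an exactly minimax estimator may report $X_q$ itself whenever
$$l_{q+1}\le(1-\varepsilon)\,t(a,b)\qquad\text{or}\qquad\|E_q\|\le(1-\varepsilon)\sqrt{2m}.\tag{1.2}$$
In neither condition can $1-\varepsilon$ be replaced by $1+\varepsilon$. The curvature is small if, for example, $q/n$ is small and the retained singular values are at least of order $\sqrt n$. It is also small if they are all much larger than $\sqrt n$.

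Several minimax estimators are known to reduce the rank. The positive part estimator of Baranchik (1964) can be made to vanish on $\|X\|^2\le2(np-2)$, so the second constant in (1.2) is known to be attainable for $q=0$. It is also the constant of Mallows' $C_p$. The positive parts of the estimators of Efron and Morris (1972) and Stein (1973) allow the thresholds $l_i^2\le2(n-p-1)$ and $l_i^2\le n+p-2i-1$, respectively; see also Tsukuma (2008). For nearly square matrices both lie well below the noise level. Li, Matsuda and Komaki (2024) obtained minimax estimators resembling soft thresholding. Gavish and Donoho (2014) showed that $(4/\sqrt3)\sqrt n$ is the asymptotically best hard threshold for square matrices of bounded rank, a criterion that does not control the risk at other means. Sclove, Morris and Radhakrishnan (1972) proved that the preliminary test estimator of a mean vector is not minimax, so plain truncation needs some correction. Ours is exponentially small and is applied only when nothing is discarded.

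In Section 2 we prove limits that hold for every minimax estimator. In Section 3 we study the residual $E_q$ under an arbitrary mean. In Section 4 we construct estimators that attain the limits asymptotically. In Section 5 we treat rank selection without the curvature condition, and Section 6 contains some discussion.

## 2. LIMITS FOR ARBITRARY MINIMAX ESTIMATORS

The results of this section hold for all $0\le q<p\le n$. Let $D$ be an $a\times b$ standard normal matrix and let $U=(I_b,O)'$ be $a\times b$. Throughout the paper we use two standard facts (Davidson and Szarek (2001)).

- **(G1)** A 1-Lipschitz function of $D$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
- **(G2)** With probability at least $1-2e^{-x^2/2}$, all singular values of $D$ are within $\sqrt b+x$ of $\sqrt a$.

The first lemma uses the Gaussian comparison of Chevet and Gordon.

**Lemma 2.1** *We have $\mathbb E\,l_1(\sqrt a\,U+D)\le t(a,b)$. If $O\le\Sigma\le I_a$, then $\mathbb E\,l_1(\Sigma^{1/2}D)\le\sqrt{\operatorname{tr}\Sigma}+\sqrt b$.*

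**Proof** Let $\|f\|\le1$, $\|h\|=1$, and let $\xi,\zeta$ be independent standard normal vectors. The variance of an increment of the process $\xi'f+\zeta'h$ exceeds that of $f'Dh$ by $2(1-f'\tilde f)(1-h'\tilde h)\ge0$. By the Sudakov–Fernique inequality (Adler and Taylor (2007), Theorem 2.2.3), the former process has the larger expected maximum, even after a common mean function is added. Taking $f$ in the image of the unit sphere under $\Sigma^{1/2}$ proves the second assertion.

For the first, let $N=\sqrt a\,U$, and take $x,y,u>0$ with $xy=a+b/u$. Then
$$\Gamma=\begin{pmatrix}xI_a&-N\\-N'&yI_b\end{pmatrix}$$
is positive definite. For unit vectors $f,h$ and $z=(f',h')'$ we have $2f'Nh=x+y-z'\Gamma z$. Maximizing over unrestricted $z$ gives
$$\mathbb E\max_{f,h}(f'Nh+\xi'f+\zeta'h)\le\frac{x+y+\operatorname{tr}\Gamma^{-1}}2=\frac12\Big\{(1+u)x+\frac{(2+u)a+b/u}{x}\Big\}.$$
Now minimize over $x$ and $u$. Q.E.D.

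Next we send the leading singular values to infinity, as in the least favorable configurations of Donoho and Gavish (2014). Let
$$M_\sigma=\begin{pmatrix}\sigma I_q+\Theta_{11}&\Theta_{12}\\ \Theta_{21}&N\end{pmatrix},\qquad X=M_\sigma+W.$$
The $d=np-m$ entries of the $\Theta$'s are independent normal with mean zero and variance $v$. The matrix $N$ is independent of these and of $W$, and $\mathbb E\|N\|^2<\infty$.

**Lemma 2.2** *Let $\hat M$ be minimax and let $B_\sigma=\{\operatorname{rank}\hat M\le q\}$. Then*
$$\limsup_{\sigma\to\infty}\mathbb E\big[\|N\|^21_{B_\sigma}\big]\le m+\frac d{1+v}.$$

**Proof** The Bayes risk for the three blocks containing the $\Theta$'s is $dv/(1+v)$. Hence $\mathbb E\|\hat M_{22}-N\|^2\le m+d/(1+v)$.

Since the risk is bounded, $\hat M_{11}-\sigma I$, $\hat M_{12}$ and $\hat M_{21}$ are bounded in probability. On $B_\sigma$ we have $\hat M_{22}=\hat M_{21}\hat M_{11}^{-1}\hat M_{12}$ whenever $\hat M_{11}$ is invertible. Thus $\hat M_{22}1_{B_\sigma}\to0$ in probability. By dominated convergence the expectation of $(\|N\|^2-\|\hat M_{22}-N\|^2)^+1_{B_\sigma}$ tends to zero. Q.E.D.

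**Theorem 2.1** *Let $\hat M$ be minimax, let $T$ be any constant, and put $l_0=\infty$.*

*(i) If $\operatorname{rank}\hat M\le q$ whenever $l_{q+1}\le\tau$ and $l_q\ge T$, then*
$$\tau\le t(a,b)+1+\sqrt{\log 4a}.$$

*(ii) If $\operatorname{rank}\hat M\le q$ whenever $\|E_q\|\le\tau$ and $l_q\ge T$, then*
$$\tau\le\sqrt{2m}+1+\sqrt{\log4m}.$$

*(iii) For an absolute constant $C$,*
$$\sup_{\operatorname{rank}M=q}\mathbb P_M(\operatorname{rank}\hat M>q)\ge\exp\Big\{-\frac{1-\log2}2\,m-Cm^{3/4}\Big\}.$$

**Proof** Block elimination writes $X$ as $\operatorname{diag}(X_{11},X_{22}-X_{21}X_{11}^{-1}X_{12})$ multiplied on both sides by matrices that tend to the identity as $\sigma\to\infty$. Hence $l_q\to\infty$ and $l_{q+i}\to l_i(N+D)$, where $D=W_{22}$.

For (i) take $N=(\sqrt a+1)U$. Lemma 2.2 with $v\to\infty$ gives $\mathbb P\{l_1(N+D)<\tau\}\le a/(\sqrt a+1)^2$. Therefore
$$\mathbb P\{l_1(N+D)\ge\tau\}\ge(4a)^{-1/2}.$$
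By Lemma 2.1, $\mathbb E\,l_1(N+D)\le t(a,b)+1$, and (G1) proves (i). The same argument proves (ii), with $\|N\|=\sqrt m+1$ and $\mathbb E\|N+D\|\le\sqrt{2m}+1$.

For (iii) let $N$ have independent centered normal entries of variance $s=1+m^{-1/4}$. Denote the resulting law of $X$ by $P_1$, and the law for $N=O$ by $P_0$. Choose $v$ with $d/(1+v)\le(s-1)m/2$. Since $\mathbb E\|N\|^2=sm$ and $\mathbb E\|N\|^4\le3s^2m^2$, Lemma 2.2 and the Cauchy–Schwarz inequality give
$$\liminf_\sigma P_1(B_\sigma^c)\ge\alpha:=\frac{(s-1)^2}{12s^2}.$$
Under $P_1$, $\log(dP_1/dP_0)$ is distributed as $\{s\chi_m^2-m\log(1+s)\}/2$. By Chebyshev's inequality, $\chi^2_m>m+2\sqrt{m/\alpha}$ has probability at most $\alpha/2$. It follows that
$$\liminf_\sigma P_0(B_\sigma^c)\ge\frac\alpha2\exp\Big[-\frac m2\{s-\log(1+s)\}-s\sqrt{m/\alpha}\Big],$$
which is at least the asserted bound. Finally replace $N=O$ by $\Theta_{21}(\sigma I+\Theta_{11})^{-1}\Theta_{12}$. The mean then has rank $q$, and the change in the law of $X$ tends to zero in total variation. Q.E.D.

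**Remark 2.1** Suppose that one threshold $\tau$ is used for all components and all data. Part (ii) with $q=p-1$ gives $\tau^2\le(2+o(1))(n-p)$ as $n-p\to\infty$. Thus the bound $l_i^2\le n-p-1$ of Takemura and Kuriki (1998) can be doubled, as recalled in Section 1, and asymptotically no more. If $p/n$ tends to a limit above $1/9$, no such threshold reaches $\sqrt n+\sqrt p$.

## 3. THE RESIDUAL WHERE THE CURVATURE IS SMALL

In this section $M$ is arbitrary. By invariance we take it to be diagonal with entries $\sigma_1\ge\dots\ge\sigma_p$, and $N$ denotes its lower right $a\times b$ block. The first lemma is a noncentral form of a familiar bound for tests of dimensionality (Schott (1984)).

**Lemma 3.1** *$\|E_q\|$ is stochastically no larger than $\|N+D\|$.*

**Proof** Let the columns of $Z$ be an orthonormal basis of the kernel of the first $q$ rows of $X$. Then $\|E_q\|\le\|XZ\|$. Given these rows, $\|XZ\|^2$ is noncentral $\chi_m^2$ with noncentrality at most $\|N\|^2$. Q.E.D.

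The next lemma is a converse to Lemma 2.1. Among means of a given norm, one with equal singular values asymptotically produces the smallest leading singular values of the data.

**Lemma 3.2** *For $\varepsilon,\beta_0\in(0,1)$ and $A>0$ there is $\eta\in(0,\beta_0)$ with the following property. If*
$$\beta_0a\le b\le a,\qquad l_1(N)\le A\sqrt a,\qquad\|N\|^2\ge(1-2\eta)ab,$$
*then $\mathbb E\,l_i(N+D)\ge(1-\varepsilon)t(a,b)$ for $1\le i\le\eta a$.*

**Proof** Otherwise there is a sequence of counterexamples with $a\to\infty$, $b/a\to\beta\in[\beta_0,1]$, $i/a\to0$ and $\liminf\|N\|^2/(ab)\ge1$. Put
$$F_k(N)=b^{-1}a^{-k}\,\mathbb E\operatorname{tr}\{(N+D)'(N+D)\}^k.$$
The trace is at most $b\,l_i(N+D)^{2k}+i\,l_1(N+D)^{2k}$. Hence, by (G1) and (G2), for every fixed $k$,
$$\limsup F_k(N)\le\{(1-\varepsilon)t(1,\beta)\}^{2k}.\tag{3.1}$$

Expand the trace and apply Wick's formula. Each pairing contributes a product of factors $a$, $b$ and $\operatorname{tr}(N'N)^j$. The expectation is therefore a polynomial in these quantities with nonnegative coefficients, of degree at most $k$ in $N'N$. By Jensen's inequality, $\operatorname{tr}(N'N)^j\ge b(\|N\|^2/b)^j$. It follows that
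$$F_k(N)\ge(1-o(1))F_k(\sqrt a\,U).$$

By Theorem 1.1 of Dozier and Silverstein (2007), the empirical distribution of the values $l_j(\sqrt a\,U+D)^2/a$ converges to a law $\mu_\beta$. Its transform $G(z)=\int(x-z)^{-1}d\mu_\beta(x)$ satisfies, for $\operatorname{Im}z>0$,
$$y=G\,\{1-y^2z+(1-\beta)y\},\qquad y=1+\beta G.$$
The support is bounded by (G2). Let $x_+$ be its right endpoint. The equation extends by continuity to real $z>x_+$, where $G<0$, and it excludes $y=0$. Since $y\to1$ as $z\to\infty$, we can write $y=1/(1+u)$ with $u>0$. The equation becomes
$$z=(1+u)(2+u+\beta/u).\tag{3.2}$$
Thus every $z>x_+$ is at least $t(1,\beta)^2$, and so $x_+\ge t(1,\beta)^2$.

By Fatou's lemma, $\liminf F_k(N)\ge\int x^kd\mu_\beta$. The $k$-th root of this integral tends to $x_+$, which contradicts (3.1) for large $k$. Q.E.D.

We say that a statement holds *with overwhelming probability* if it fails with probability at most $e^{-cn}$ for $n\ge n_0$. Here $c>0$ and $n_0$ may depend on previously fixed constants, but not on $p$, $q$ or $M$. The constants in $O(\cdot)$ are absolute.

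Fix $L\ge12$ and consider the condition
$$K_q\le\delta:=1/(4L^8).\tag{3.3}$$
We work on the event $l_1(W)\le3\sqrt n$, which has overwhelming probability. Let $r$ be the number of indices $i\le q$ with $\sigma_i<L\sqrt n$. For these indices $l_i\le2L\sqrt n$, so (3.3) is possible only if
$$r\le n/L^6.\tag{3.4}$$
Since $r$ is not random, we may assume (3.4) in the next two proofs. Partition the matrices after $q-r$ rows and columns, so that $M=\operatorname{diag}(M_1,M_2)$. The diagonal entries of $M_1$ are at least $L\sqrt n$, and $M_2$ and $W_{22}$ are $(a+r)\times(b+r)$.

**Lemma 3.3** *With overwhelming probability, (3.3) and $\|E_q\|\le3\sqrt{nb}$ imply*
$$\langle E_q,W\rangle=m+O(nb/L).$$

**Proof** Let $H=(h_{q+1},\dots,h_p)$ have row blocks $H_1,H_2$. Then $E_q=XHH'$ and $\|MH\|\le\|XH\|+\|WH\|\le6\sqrt{nb}$. Hence
$$\|H_1\|\le6\sqrt b/L,\qquad\|M_2H_2\|\le6\sqrt{nb}.\tag{3.5}$$

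The matrix $M'E_q=E_q'E_q-W'E_q$ has nuclear norm at most $18nb$. Its first row block is $M_1$ times the first row block of $E_q$. The latter block therefore has nuclear norm at most $18b\sqrt n/L$, and contributes $O(nb/L)$ to $\langle E_q,W\rangle$. The second row block contributes
$$\langle M_2H_2+W_{22}H_2+W_{21}H_1,\ W_{22}H_2+W_{21}H_1\rangle.$$
Since $\|W_{21}H_1\|=O(\sqrt{nb}/L)$, we obtain
$$\langle E_q,W\rangle=\|W_{22}H_2\|^2+\langle M_2H_2,W_{22}H_2\rangle+O(nb/L).\tag{3.6}$$

Suppose first that $b\le n/L^2$, so that $b+r\le2n/L^2$. By (G2), with overwhelming probability all squared singular values of $W_{22}$ are $a+O(n/L)$, and its top square block has operator norm $O(\sqrt n/L)$. As $\|H_2\|^2=b-O(b/L^2)$, the first term of (3.6) is $m+O(nb/L)$. The second involves only the top square block, because $M_2$ is diagonal. By (3.5) it is $O(nb/L)$.

Suppose next that $b>n/L^2$, so that $r\le b/L^4$. Then
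$$\|M_2\|^2\le rL^2n+\|N\|^2\le nb+\|MH\|^2=O(nb).$$
The matrix $R=I-H_2H_2'$ satisfies $O\le R\le I$ and $\operatorname{tr}R=r+\|H_1\|^2=O(b/L^2)$. Thus $\|W_{22}R\|=O(\sqrt{nb}/L)$, and the first two terms of (3.6) add up to
$$\langle M_2+W_{22},\,W_{22}-W_{22}R\rangle=\|W_{22}\|^2+\langle M_2,W_{22}\rangle+O(nb/L).$$
By (G1), with overwhelming probability $\|W_{22}\|^2=m+O(nb/L)$ and $|\langle M_2,W_{22}\rangle|\le\|M_2\|\sqrt{nb}/L$. Q.E.D.

**Lemma 3.4** *For $0<\varepsilon\le1/4$ there is $\eta\in(0,\varepsilon]$ such that the following holds for every sufficiently large fixed $L$. If $q\le(1-\varepsilon)n$, then with overwhelming probability (3.3) and $l_{q+1}\le(1-\varepsilon)t(a,b)$ imply $\|E_q\|^2\le(2-\eta)m$.*

**Proof** Choose $\beta_0\in(0,1)$ with $(1-\varepsilon)^2t(1,\beta_0)^2\le2-\varepsilon$. If $b\le\beta_0a$, the conclusion follows from $\|E_q\|^2\le b\,l_{q+1}^2$.

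Let $b>\beta_0a$. Take $\eta\le\varepsilon$ from Lemma 3.2 with the parameters $\varepsilon/3$, $\beta_0$ and $A=6/\sqrt\varepsilon$. If $\|N\|^2\le(1-2\eta)m$, the conclusion follows from Lemma 3.1 and (G1). If $l_1(N)>6\sqrt n$, then $l_{q+1}>3\sqrt n>t(a,b)$ and the hypothesis fails.

We show that it also fails in the remaining case. By (3.4), $r+1\le\eta a$ for large $L$ and $n$. Let $Y$ be the lower right $a\times b$ block of $X$. It is a submatrix of $M_2+W_{22}$. Lemma 3.2 and (G1) give, with overwhelming probability,
$$l_{r+1}(M_2+W_{22})\ge l_{r+1}(Y)\ge(1-\varepsilon/2)t(a,b).\tag{3.7}$$
Suppose that $l_{q+1}\le(1-\varepsilon)t(a,b)$. Let $x$ be a unit vector in the span of $h_{q+1},\dots,h_p$, with blocks $x_1,x_2$. Then $\|Mx\|\le6\sqrt n$, whence
$$\|x_1\|\le6/L,\qquad\|(M_2+W_{22})x_2\|\le l_{q+1}+18\sqrt n/L.$$
The vectors $x_2$ span a $b$-dimensional subspace of $R^{b+r}$. The Courant–Fischer theorem gives
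$$l_{r+1}(M_2+W_{22})\le(1-\varepsilon)t(a,b)+O(\sqrt n/L).$$
Since $t(a,b)\ge\sqrt{2\varepsilon n}$, this contradicts (3.7) for large $L$. Q.E.D.

## 4. A CLASS OF MINIMAX TRUNCATION RULES

We now turn the probability bounds of Section 3 into exact risk inequalities. Put
$$\Delta(\hat M)=\|\hat M-M\|^2-\|W\|^2,\qquad j=\min(p,n-2).$$

**Lemma 4.1** *Fix $c>0$ and let $n\ge n_0(c)$. Let $\hat M$ and $\hat M^0$ be estimators within distance $3n$ of $X$ that agree outside a set $\mathcal A\subset\{l_j\le3n\}$. Put $\gamma=-\mathbb E\Delta(\hat M^0)$. Suppose that for every $M$*
$$\gamma\ge e^{-cn/5}\,\mathbb E(1+l_j^2)^{-1},\tag{4.1}$$
$$\mathbb P\{X\in\mathcal A,\ \Delta(\hat M)>\Delta(\hat M^0)+\gamma-1\}\le e^{-cn}.\tag{4.2}$$
*Then the risk of $\hat M$ is less than $np$ everywhere.*

**Proof** Let $F$ be the event in (4.2). Both excess losses are at most $9n^2+6n\|W\|$ in absolute value. By the Cauchy–Schwarz inequality,
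$$\mathbb E\Delta(\hat M)\le-\gamma+(\gamma-1)^++30n^2\,\mathbb P(F)^{1/2}.$$
Since $l_j\le\sigma_j+\|W\|$, Jensen's inequality and (4.1) give
$$\gamma-(\gamma-1)^+=\min(\gamma,1)\ge\frac{e^{-cn/5}}{2(n+\sigma_j)^2}.$$
On $\mathcal A$ we have $n+\sigma_j\le4n+\|W\|$. Markov's inequality gives $\mathbb P(\mathcal A)=O(n^8/(n+\sigma_j)^8)$. Hence
$$n^2\,\mathbb P(F)^{1/2}\le n^2e^{-cn/4}\,\mathbb P(\mathcal A)^{1/4}=O\Big(\frac{n^4e^{-cn/4}}{(n+\sigma_j)^2}\Big).$$
For large $n$ the negative term dominates, uniformly in $M$. Q.E.D.

We recall the unbiased estimator of risk. Let $\Psi=\sum\psi(l_i)g_ih_i'$, where $\psi$ is 1-Lipschitz and $\psi(0)=0$. Then $\Psi$ is a 1-Lipschitz function of $X$ (Andersson, Carlsson and Perfekt (2016)). By Stein (1973), $\mathbb E\Delta(X-\Psi)=\mathbb E[\|\Psi\|^2-2\operatorname{div}\Psi]$, where
$$\operatorname{div}\Psi=\sum_i\Big\{\psi'(l_i)+(n-p)\frac{\psi(l_i)}{l_i}\Big\}+2\sum_{i<k}\frac{l_i\psi(l_i)-l_k\psi(l_k)}{l_i^2-l_k^2}.\tag{4.3}$$

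Our correction is a regularized Efron–Morris term. Let $Y$ consist of the first $j$ columns of $X$, and put
$$\Psi_0=\big(Y(I+Y'Y)^{-1},\,O\big),\qquad\rho=\operatorname{tr}(I+Y'Y)^{-1}.$$
Then $\|\Psi_0\|^2\le\rho\le n$. Formula (4.3), applied to $Y$, gives $\operatorname{div}\Psi_0\ge(n-j-1)\rho\ge\rho$. Also $\rho\ge(1+l_j^2)^{-1}$, because $l_j(Y)\le l_j$. Therefore
$$\hat M^0=X-e^{-cn/5}\Psi_0\tag{4.4}$$
satisfies (4.1). For large $n$ it also satisfies $\Delta(\hat M^0)\ge-1$ on the event $l_1(W)\le3\sqrt n$.

Call an index $q<p$ *eligible* if $q\le(1-\varepsilon)n$, $K_q\le\delta$, and at least one of the inequalities (1.2) holds.

**Theorem 4.1** *For $0<\varepsilon\le1/4$ there are positive constants $\delta,c,n_0$ with the following property. Let $n\ge n_0$ and $p\le n$. Let $\hat q$ be any statistic whose value is always either $p$ or an eligible index. Then*
$$\hat M=\begin{cases}X_{\hat q},&\hat q<p,\\ X-e^{-cn/5}\Psi_0,&\hat q=p,\end{cases}$$
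*has risk less than $np$ at every $M$.*

**Proof** Take $\eta$ from Lemma 3.4, then a large $L$, and define $\delta$ by (3.3). By Lemma 3.4 and a union bound over $q$, with overwhelming probability every eligible $q$ satisfies $\|E_q\|^2\le(2-\eta)m$. Since $m\ge\varepsilon nb$, Lemma 3.3 then gives, for large $L$ and $n$,
$$\Delta(X_q)=\|E_q\|^2-2\langle E_q,W\rangle\le-\eta m+O(nb/L)\le-\eta m/2\le-2.$$
Choose $c$ so that these inequalities and $l_1(W)\le3\sqrt n$ hold together with probability at least $1-e^{-cn}$. Then (4.2) holds for the estimator (4.4) and $\mathcal A=\{\hat q<p\}$. Every eligible $q$ has $q+1\le j$ and $l_{q+1}\le\|E_q\|\le3n$. Thus Lemma 4.1 applies. Q.E.D.

The condition $l_q\ge\sqrt{q/\delta}$ implies $K_q\le\delta$. Hence Theorem 2.1 shows that both constants in (1.2) are best possible as $n\to\infty$, uniformly in $q\le(1-\varepsilon)n$.

**Corollary 4.1** *Let $n\to\infty$ and $p/n\to\beta\in[0,1]$. If $0<\lambda<t(1,\beta)$, there is $\kappa>0$ such that for large $n$ some minimax estimator equals hard thresholding at $\lambda\sqrt n$ whenever fewer than $\min(p,\kappa n)$ singular values exceed $\lambda\sqrt n$. If $\lambda>t(1,\beta)$, then for large $n$ no minimax estimator even vanishes on $\{l_1\le\lambda\sqrt n\}$.*

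**Proof** If exactly $q<\min(p,\kappa n)$ singular values exceed $\lambda\sqrt n$, then $K_q\le\kappa/\lambda^2$. By continuity of $t$, this $q$ is eligible when first $\varepsilon$ and then $\kappa$ are chosen small. The converse is Theorem 2.1(i) with $q=0$. Q.E.D.

For square matrices $2<4/\sqrt3<3\sqrt3/2$. The permitted range thus contains both the noise level and the threshold of Gavish and Donoho (2014).

**Corollary 4.2** *If $n\to\infty$, $q<p\le n$ and $q=o(n)$, then*
$$\frac1m\log\ \inf_{\hat M\ \mathrm{minimax}}\ \sup_{\operatorname{rank}M=q}\mathbb P_M(\operatorname{rank}\hat M>q)\ \longrightarrow\ -\frac{1-\log2}2.$$

**Proof** The lower bound is Theorem 2.1(iii). For the upper bound let $\hat q$ be the smallest eligible index, or $p$ if there is none. Put $x=2(1-\varepsilon)^2>1$ and suppose that $\|E_q\|^2\le xm$.

Let $k\le q$ be the first index with $\|E_k\|^2\le x(n-k)(p-k)$. If $k\ge1$, then
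$$l_k^2=\|E_{k-1}\|^2-\|E_k\|^2\ge n-k.$$
In any case $K_k\le q/(n-q)$, so $k$ is eligible for large $n$ and $\hat q\le q$. If $M$ has rank $q$, Lemma 3.1 and Chernoff's bound therefore give
$$\mathbb P(\hat q>q)\le\mathbb P(\chi_m^2>xm)\le e^{-m(x-1-\log x)/2}.$$
Let $\varepsilon\to0$. Q.E.D.

The curvature condition cannot be deleted from Theorem 4.1, even if the retained components may be modified.

**Proposition 4.1** *Let $\varepsilon>0$ be sufficiently small, $n=p$ and $q=\lfloor\varepsilon n\rfloor$. For large $n$, no minimax estimator has rank at most $q$ throughout $\{l_{q+1}\le(1-\varepsilon)t(a,b)\}$.*

**Proof** For $\beta=1$, (3.2) reads $z=(1+u)^3/u$, and $-zG(z)=(1+u)^2$. Lagrange inversion gives
$$\int x^kd\mu_1=\frac2k\binom{3k+1}{k-1}=O\big(k^{-3/2}(27/4)^k\big).$$
Hence $\mu_1\{x\ge(1-1/k)27/4\}=O(k^{-3/2})$. Take $k$ to be a large multiple of $\varepsilon^{-2/3}$, rounded up. Then with probability tending to one,
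$$l_{q+1}(\sqrt n\,I+W)\le(1-c_1\varepsilon^{2/3})\,t(n,n)$$
for an absolute constant $c_1>0$.

Let $M=(1+\varepsilon)\sqrt n\,I$. This adds at most $\varepsilon\sqrt n$ to the bound. For small $\varepsilon$ we get $l_{q+1}\le(1-\varepsilon)^{3/2}t(n,n)\le(1-\varepsilon)t(a,b)$ with probability tending to one. But every estimate of rank at most $q$ has loss at least $(1-\varepsilon)(1+\varepsilon)^2n^2$, and the coefficient of $n^2$ exceeds one. Q.E.D.

## 5. RANK SELECTION WITHOUT THE CURVATURE CONDITION

If the retained components are shrunk, the noise can be removed whatever the curvature. Consider the positive part Efron–Morris family
$$\hat M_\theta=\sum_i(l_i-\theta/l_i)^+g_ih_i',\qquad0<\theta\le5n.$$
By (4.3), an unbiased estimator of $\mathbb E\Delta(\hat M_\theta)$ is
$$S_\theta=\sum_i\phi(l_i^2)-4\sum_{i<k}\omega(l_i^2,l_k^2),$$
where
$$\phi(x)=\begin{cases}x-2(n-p+1),&x\le\theta,\\ \theta\{\theta-2(n-p-1)\}/x,&x>\theta,\end{cases}\qquad\omega(x,y)=\frac{\min(x,\theta)-\min(y,\theta)}{x-y}.$$
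Thresholds are commonly tuned by minimizing such an estimate (Candès, Sing-Long and Trzasko (2013)). We shall take the largest threshold at which it is safely negative.

**Lemma 5.1** *For fixed $\eta>0$, with overwhelming probability both $S_\theta$ and $\Delta(\hat M_\theta)$ are within $\eta n^2$ of their common mean. The constants do not depend on $\theta$.*

**Proof** For $S_\theta$ we use interlacing, as in Guntuboyina and Leeb (2009). Changing one row of $X$ changes the counting function of its singular values by at most one. The function $\phi$ has total variation $O(n)$, while $\omega$ lies in $[0,1]$ and is nonincreasing in each argument. Hence $S_\theta$ changes by $O(n)$, and the bounded differences inequality over the $n$ rows applies.

Next, $\Delta(\hat M_\theta)=\|\Psi\|^2-2\langle\Psi,W\rangle$, where $\Psi=X-\hat M_\theta$ is 1-Lipschitz and $\|\Psi\|\le3n$. Replace $W$ in the inner product by its projection onto the ball of radius $2n$. This gives an $O(n)$-Lipschitz function. It equals $\Delta(\hat M_\theta)$ with overwhelming probability, and the two means differ by $o(1)$. Now use (G1). Q.E.D.

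**Lemma 5.2** *Fix $\varepsilon>0$ and let $M$ have rank $q<p$, $q\le(1-\varepsilon)n$. The following hold with overwhelming probability.*

*(i) If $b\le a/100$, then $l_{q+1}^2\le\frac32(n-p)$.*

*(ii) If $b>a/100$, there is an integer $\theta$ with $l_{q+1}^2\le\theta\le5n$ and $S_\theta\le-m/4$.*

**Proof** We may assume that the last $a$ rows of $M$ vanish. An orthogonal transformation on the right, depending on the first $q$ rows, brings $X$ to the form
$$\begin{pmatrix}A&O\\B&D\end{pmatrix}.$$
Here $A$ is $q\times q$ and invertible, $B$ and $D$ are standard normal, and $A,B,D$ are independent. Put
$$V=A'A+B'B,\qquad\Sigma=I-BV^{-1}B',\qquad v=a^{-1}\operatorname{tr}\Sigma.$$
Then $O\le\Sigma\le I$. Projecting the last $b$ columns onto the span of the first $q$ gives a rank $q$ approximation whose residual has Gram matrix $D'\Sigma D$. Fix a small absolute constant $\xi>0$. By Lemma 2.1 and (G1), with overwhelming probability
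$$l_{q+1}\le\sqrt{av}+\sqrt b+\xi\sqrt a,\qquad\|E_q\|\le(\sqrt v+\xi)\sqrt m.\tag{5.1}$$
In case (i) this gives $l_{q+1}^2\le1.44a\le\frac32(a-b)$, as required.

For (ii) put $K=\operatorname{tr}(V+\xi aI)^{-1}$ and $w=1/(1+K)$. Let $z_i'$ be the $i$-th row of $B$ and $V_i=V-z_iz_i'$. Then
$$1/\Sigma_{ii}=1+z_i'V_i^{-1}z_i\ge1+z_i'Q_iz_i,\qquad Q_i=(V_i+\xi aI)^{-1}.$$
The matrix $Q_i$ is independent of $z_i$, with $\operatorname{tr}Q_i\ge K$ and $\|Q_i\|^2\le n/(\xi a)^2$. Given $Q_i$, the event $z_i'Q_iz_i<\operatorname{tr}Q_i-\xi$ has probability at most $\exp\{-\xi^2/(4\|Q_i\|^2)\}$ (Laurent and Massart (2000), Lemma 1). Thus, with overwhelming probability,
$$v\le1/(1+K-\xi)\le w/(1-\xi).\tag{5.2}$$

Let $\theta=\lceil\max(a+b,l_{q+1}^2)\rceil$, which is at most $5n$ by (5.1). In $S_\theta$, the terms with all indices above $q$ add up to $\|E_q\|^2-2m$. For $i\le q$, checking the two cases in the definition of $\phi$ gives
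$$\phi(l_i^2)-4\sum_{k>q}\omega(l_i^2,l_k^2)\le\frac{J}{\max(l_i^2,\theta)},\qquad J=\theta^2-2\theta(a+b-1)+4\|E_q\|^2.$$
The remaining terms of $S_\theta$ are nonpositive. The $i$-th eigenvalue of $V$ is at most $l_i^2$, so $\sum_{i\le q}1/\max(l_i^2,\theta)\le(1+\xi)K$. Hence
$$S_\theta\le\|E_q\|^2-2m+(1+\xi)KJ^+.\tag{5.3}$$

By (5.1) and (5.2), $0\le\theta-a-b\le2\sqrt{mw}+O(\xi a)$. Since $(a+b)^2\ge4m$ and $a^2\le100m$,
$$J=(\theta-a-b)^2-(a+b)^2+2\theta+4\|E_q\|^2\le m\{8w-4+O(\xi)\}.$$
If $w\le1/3$, then $J^+=0$. Otherwise $K\le2$ and
$$K(8w-4)=12-8w-4/w\le12-8\sqrt2<0.7.$$
In both cases (5.3) gives $S_\theta\le m\{-0.3+O(\xi)\}\le-m/4$. Q.E.D.

**Theorem 5.1** *For $0<\varepsilon<1$ there are $c,n_0>0$ such that for $n\ge n_0$ and $p\le n$ a single minimax estimator satisfies*
$$\mathbb P_M(\operatorname{rank}\hat M>\operatorname{rank}M)\le e^{-cn}$$
*for every $M$ of rank at most $(1-\varepsilon)n$. If in addition the nonzero singular values of $M$ exceed $6\sqrt n$, the two ranks are equal with probability at least $1-e^{-cn}$.*

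**Proof** If $n-p\ge\varepsilon n/2$, put $\theta_0=\frac32(n-p)$ and $\hat M^0=\hat M_{\theta_0}$. This estimator satisfies (4.1), since its function $\phi$ obeys $\phi(x)\le-1/(1+x)$ for large $n$. Otherwise put $\theta_0=0$ and define $\hat M^0$ by (4.4).

Let $\eta=\varepsilon^2/400$. Let $\mathcal A$ be the set on which $l_j\le3n$ and $S_\theta\le-\eta n^2$ for some integer $\theta\in(\theta_0,5n]$. On $\mathcal A$ let $\hat M=\hat M_\theta$ with the largest such $\theta$. Elsewhere let $\hat M=\hat M^0$.

By Lemma 5.1 and a union bound, with overwhelming probability $\Delta(\hat M)\le-\eta n^2/2$ on $\mathcal A$, and $\Delta(\hat M^0)+\gamma\ge-\eta n^2/4$. Thus (4.2) holds for small enough $c$, and $\hat M$ is minimax by Lemma 4.1.

Let $M$ have rank $q\le(1-\varepsilon)n$. If $q=p$ or $b\le a/100$, then $n-p\ge\varepsilon n/2$ and $\hat M$ always equals some $\hat M_\theta$ with $\theta\ge\theta_0$. If $q<p$, then $l_j\le l_{q+1}$. Lemma 5.2 now shows that in every case, with overwhelming probability, $\hat M=\hat M_\theta$ for some $\theta\le5n$ at which all components beyond the $q$-th vanish. If $\sigma_q>6\sqrt n$, then with overwhelming probability $l_q^2>9n>\theta$, so the first $q$ components do not vanish. Q.E.D.

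## 6. SOME DISCUSSION

The minimaxity results of Takemura and Kuriki (1998) rest on an unbiased estimator of the risk difference that is nonpositive everywhere. That method cannot reach (1.1). If an estimator vanishes on $\{l_1\le\tau\}$, the unbiased estimator there equals $\|X\|^2-2np$, which is positive on an open set once $\tau>\sqrt{2n}$. By Lemma 3.4, for $\tau\le(1-\varepsilon)t(n,p)$ this set has exponentially small probability under every mean. This is why an exponentially small correction suffices.

Our positive results have three restrictions. They require large $n$, and the compactness argument in Lemma 3.2 gives no numerical value for $n_0$ or $\delta$. They exclude ranks above $(1-\varepsilon)n$, which matters only for nearly square matrices. Finally, the sharp thresholds concern the region of small curvature. Proposition 4.1 shows that without this restriction the best threshold can be strictly smaller than $t(a,b)$ when $q$ is proportional to $n$. We have not determined its value in that case.
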